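# Optimal Regret for Bandit Learning in Matching Markets with Unknown Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decentralized matching markets in which $N$ players learn their preferences over $K$ arms while an adversary alters each player's rewards by an unknown total amount $C$. For horizon $T$ and preference gap $\Delta$, Wu et al. (2026) bound the player-optimal stable regret by $O(K(\log T+C)(\log^{1.5}T/\Delta^2+\log^2T/\Delta))$. We reduce this to
$$O\big(N\log T/\Delta^2+K\log T/\Delta+C/\Delta\big)$$
plus a start-up term that depends on neither $T$ nor $C$. The algorithm does not know $C$, $\Delta$ or $T$, and it uses no shared randomness. Lower bounds show that each of the three terms is necessary. In particular, the price of corruption is $\Theta(C/\Delta)$ whether or not $C$ is known. A second algorithm removes the start-up term at the cost of logarithmic factors.

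## 1 Introduction

In a two-sided market, such as one between employers and workers, a matching is stable if no pair would rather be with each other than with their assigned partners (Gale & Shapley, 1962). Participants often discover their preferences only by being matched. This leads to a bandit problem in which several players compete for arms, and each is compared with its partner in the player-optimal stable matching (Liu et al., 2020; Kong & Li, 2023).

Feedback in such markets can be manipulated, and the damage spreads. A player who is misled about two similar arms loses little, but may push another player off an arm for which that player has no good substitute.

Wu et al. (2026) formalized this problem with the corruption model of Lykouris et al. (2018). Their main theorem treats unknown $C$. It multiplies $C$ by $K(\log^{1.5}T/\Delta^2+\log^2T/\Delta)$, and it grows as $\log^3T$ even when $C=0$. For known $C$ their corruption term is $KC/\Delta$, while the corruption term in their lower bound is of order $C$. The later extension by Kunisetty & Ghosh (2026) also multiplies an unknown $C$ by $K$ and by powers of $\log T$. These results leave open what corruption costs, and whether robustness must cost anything when there is no attack.

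We answer both questions. Our contributions are the following.

- We propose *Audited Gale–Shapley*, with regret $O(N\log T/\Delta^2+K\log T/\Delta+C/\Delta+K\log(K/\Delta)/\Delta^2)$. At every horizon its regret is also $O(K\log T/\Delta^2+C/\Delta)$, which improves even the earlier bound for known $C$.
- We give a protocol that lets players sample each other's arms at unpredictable times using private coins. On top of it we build an audit that exposes wrong estimates quickly, yet averages only $O(1/\Delta^2)$ samples per pair each time the horizon doubles.
- For markets with many more arms than players, we give an algorithm with regret $O((N/\Delta^2+K/\Delta)\log^3T+C\log T/\Delta)$ and no start-up term.
- We raise the corruption lower bound from $\Omega(C)$ to $\Omega(C/\Delta)$. Our lower and upper bounds use the same gap $\Delta$.

Appendix A discusses related work and the earlier ideas we use.

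## 2 Preliminaries

**The market.** There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $K\ge\max\{N,2\}$. Player $p_i$ has unknown, distinct preference values $\mu_{i,j}\in(0,1]$. Each arm has a fixed strict ranking of the players. Let $m^*$ be the player-optimal stable matching.

We use three standard facts about the player-proposing Gale–Shapley (GS) algorithm. It returns $m^*$ under any order of proposals. Player $p_i$ is never rejected by arm $m_i^*$. No player proposes to more than $N$ arms.

**Learning with corrupted feedback.** Round $t$ proceeds as follows.

1. Stochastic rewards $r^S_{i,j}(t)\in[0,1]$ with means $\mu_{i,j}$ are drawn independently of the past.
2. The adversary replaces them by $r_{i,j}(t)\in[0,1]$.
3. Each player proposes to an arm or abstains, and each arm accepts its favorite proposer. A player $p_i$ accepted by $a_j$ observes $X_i(t)=r_{i,j}(t)$. An unmatched player receives $0$. Everyone observes the matching.

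The corruption of $p_i$ in round $t$ is $c_i(t)=\max_j|r_{i,j}(t)-r^S_{i,j}(t)|$, and $\sum_{t\le T}c_i(t)\le C$ for each player separately. Public matchings and abstention are as in Kong & Li (2023) and Wu et al. (2026). We take both kinds of reward in $[0,1]$, as the proof of Lemma 3.3 of Wu et al. does.

In Wu et al., the corruption of $p_i$ depends on the current stochastic rewards of $p_i$ and on its own past matches and rewards. We allow more. The vector $r_{i,\cdot}(t)$ may depend on the adversary's own randomness, all stochastic rewards through round $t$, the entire history through round $t-2$ including the players' coins, and the match of $p_i$ in round $t-1$.

**Regret.** The player-optimal stable regret is
$$Reg_i(T)=T\mu_{i,m_i^*}-\mathbb E\sum_{t\le T}X_i(t).$$
Let $\gamma_{i,j}=\max\{0,\mu_{i,m_i^*}-\mu_{i,j}\}$. The *loss* of $p_i$ in a round is $\gamma_{i,j}$ if it is matched to $a_j$, and $1$ if it is unmatched. Proposals are independent of the current stochastic rewards, so
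$$Reg_i(T)\le C+\mathbb E[\text{loss of $p_i$ in rounds }1,\dots,T].\tag{1}$$
Losses are nonnegative. In the analysis we may therefore continue the process beyond round $T$, without further corruption.

**Definition 2.1.** The gap $\Delta$ is the smallest difference between two of the $\min\{N+1,K\}$ largest preference values of a player, minimized over players. For use in the analysis only, set
$$\eta=\Delta/200,\qquad t_C=128C/\eta .$$

Each of a player's $N$ best arms differs in value from every other arm by at least $\Delta$. Also $N\le2/\Delta$. Logarithms are natural, and $O(\cdot)$ hides only universal constants.

## 3 Algorithm

Two obstacles shape the design.

**Unpredictable samples need cooperation.** Samples spread at random over $L$ rounds can be biased by only about $C/L$. But a player may be unable to sample an occupied arm unless its holder steps aside, so the two must agree on a time that the adversary cannot predict.

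**Re-estimation costs a second logarithm.** Since $C$ is unknown, estimates must be checked whenever time doubles. Recomputing them with high confidence each time takes order $\log^2T$ samples in total.

### 3.1 Hidden Sampling

The players first spend $NK$ rounds learning their indices and the arms' rankings. Afterwards they can all broadcast one bit per round (Appendix B).

Learning takes place in *blocks* of three rounds. A block has a public default matching $m$ that matches every player, and *rates* $q_{i,j}\ge0$ whose row and column sums are at most $1/8$. Let $S=\{m_1,\dots,m_N\}$, and call $p_i$ the *holder* of arm $m_i$. The rates $q_{i,j}$ with $j\in S\setminus\{m_i\}$ must be public.

1. **Announce.** The holder $p_h$ of $a_j$ *opens* it with probability $y_j=2\sum_{i\ne h}q_{i,j}$. A player who opens abstains. The others propose to their default arms.
2. **Probe.** Each $p_i$ *marks* arms using independent coins. An arm $a_j$ held by another player is marked with probability $q_{i,j}/y_j$ if it is open, and is not marked otherwise. Any other arm is marked with probability $q_{i,j}$. A player who opened abstains again. A player who did not open and marked exactly one arm *probes* that arm by proposing to it. Everyone else proposes to the default arm. If a probe is accepted, the player draws $W$ uniformly from $[0,1]$ and records the bit $Y=\mathbf 1\{W\le X_i\}$.
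3. **Report.** Everyone proposes to the default arm, except that a player who just recorded $Y=1$ on another player's arm abstains.

Bits recorded on other players' arms are thus public. For the analysis, define the *clean bit* $Y^S=\mathbf 1\{W\le r^S_{i,j}\}$, and call a recorded bit *flipped* if $Y\ne Y^S$.

**Lemma 3.1.** *Let $\mathcal F$ be the history before a block, and let $c$ be the corruption of $p_i$ in its probe round.*

*(a) Given $\mathcal F$, pair $(i,j)$ records a bit with probability between $q_{i,j}/4$ and $q_{i,j}$. Given also that it does, $Y^S$ is Bernoulli with mean $\mu_{i,j}$.*

*(b) Given $\mathcal F$ and $c$, the pair records a flipped bit with probability at most $q_{i,j}c$.*

*(c) Given $\mathcal F$, the expected loss of $p_i$ in the block is at most*
$$3\gamma_{i,m_i}+4\sum_hq_{h,m_i}+2\sum_{j\in S}q_{i,j}+\sum_jq_{i,j}\Big(\gamma_{i,j}+\sum_hq_{h,j}\Big).\tag{2}$$

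To *measure* a pair with radius $\epsilon$ and confidence $\lambda\ge1$ over $L$ blocks, use the constant rate $16\lambda/(L\epsilon^2)$. With $n=\lceil\lambda/\epsilon^2\rceil$, return the number of ones among the first $n$ recorded bits, divided by $n$. Missing bits count as zeros.

**Lemma 3.2.** *If $\epsilon\le1/4$ and $L\ge t_C$, then, given the history at its start, a measurement returns an estimate with error above $\max\{\epsilon,\eta\}$ with probability at most $4e^{-\lambda/2}$.*

Both lemmas are proved in Appendix C.

### 3.2 Audited Gale–Shapley

**Tables.** The players maintain a public table of estimates $x\in[0,1]^{N\times K}$. Let $m(x)$ be the GS outcome under the rankings given by $x$, with ties broken by index. The *prefix* of $p_i$ is its ranking down to and including $m_i(x)$. Define
$$d_i(x)=\min\{|x_{i,j}-x_{i,j'}|:\ j\text{ in the prefix},\ j'\ne j\},$$
$$g_{i,j}(x)=\max\{d_i(x),\ x_{i,m_i(x)}-x_{i,j}\},\qquad \epsilon_{i,j}(x)=g_{i,j}(x)/100 .$$
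Epoch $k=1,2,\dots$ has $L_k$ blocks and confidence $\lambda_k$, where
$$L_k=K2^k,\qquad\lambda_k=14\log L_k,\qquad\rho_k=\sqrt{128\lambda_k/2^k}.$$
A table is *admissible* in epoch $k$ if $\epsilon_{i,j}(x)\ge\rho_k$ for every pair.

**The audit.** Fix a pair, and write $\epsilon=\epsilon_{i,j}(x)$ and $s=(-1)^k$. A statistic $G$ starts each epoch at $0$. In each block the pair has rate
$$q_{i,j}=\frac{16f(G)}{L_k\epsilon^2},\qquad f(G)=\min\{\lambda_k,\max\{1,e^G\}\}.\tag{3}$$
Each recorded bit updates
$$G\leftarrow G+\epsilon\big(s(Y-x_{i,j})-9\epsilon\big).\tag{4}$$
At the end of the epoch, the pair raises an *alarm* if some $n\ge1$ consecutive bits of this pair, all recorded since $x$ was adopted, satisfy
$$\Big|\sum(Y-x_{i,j})\Big|\ge5n\epsilon+\lambda_k/\epsilon .\tag{5}$$
These bits may come from several epochs.

**Algorithm 1 (Audited Gale–Shapley).** Start in mode EXPLORE. In epoch $k$, act according to the current mode.

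- **EXPLORE.** Use the default $m_i=i$. Measure every pair with radius $\rho_k$, and broadcast the resulting table $x'$. If $x'$ is admissible, adopt it as $x$ and switch to AUDIT.
- **AUDIT.** Use the default $m(x)$ and run (3)–(5) for every pair. Broadcast whether there was an alarm. If there was one, switch to REFRESH.
- **REFRESH.** Use the default $m(x)$. Measure every pair with radius $\epsilon_{i,j}(x)$, and broadcast the resulting table $x'$. If $x'$ is admissible and $|x'_{i,j}-x_{i,j}|\le24\epsilon_{i,j}(x)$ for all pairs, adopt $x'$ and switch to AUDIT. Otherwise discard $x$ and switch to EXPLORE.

Since $\rho_k$ decreases in $k$, admissibility keeps every rate at most $1/(8K)$. The reports make the required rates public. Hence the blocks are well defined.

**Theorem 3.3.** *For every market, every $C\ge0$ and every $T\ge2$, Algorithm 1 guarantees each player*
$$Reg_i(T)=O\left(\frac{N\log T}{\Delta^2}+\frac{K\log T}{\Delta}+\frac C\Delta+\frac{K\log(K/\Delta)}{\Delta^2}\right).$$
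*Moreover, $Reg_i(T)=O(K\log T/\Delta^2+C/\Delta)$ for all $T\ge2$.*

**Remark 3.4.** The bounds include all communication. The corruption term has no factor of $N$, although all $N$ players may be attacked with separate budgets. The last term can be dropped at every horizon when $K=O(N)$. In general it can be dropped once $N\log T\ge K\log(K/\Delta)$ or $C\ge K\log(K/\Delta)/\Delta$.

*Proof sketch.* Once epochs are longer than $t_C$, corruption no longer spoils measurements. It remains to deal with a table inherited from earlier epochs.

If an entry is badly wrong, its sampling rate accelerates. The potential $\int_0^G dv/f(v)$ needs to rise by only a constant before an alarm, and a unit of corruption has the same small effect on it at every sampling rate. The alarm therefore comes within a constant factor of the elapsed time, in expectation.

If an entry is nearly right, $G$ drifts downward and the audit is cheap. Between these cases the rate could stay high for a long time. The slope $5\epsilon$ in (5) is smaller than the slope $9\epsilon$ in (4), so such an entry raises an alarm after $O(\log T/\epsilon^2)$ bits. This alarm may come very late, when a full EXPLORE epoch would be unaffordable. REFRESH repairs the table while keeping the matching. Appendix D gives the full proof. ∎

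### 3.3 Removing the Start-up Term

The last term in Theorem 3.3 comes from exploring all arms uniformly. Our second method, *Lazy Gale–Shapley*, lets a player extend its preference list only after GS has exhausted that list. Algorithm 2 in Appendix B specifies it.

**Theorem 3.5.** *Let $T\ge K>N$. Given $T$, but neither $C$ nor $\Delta$, Algorithm 2 guarantees each player*
$$Reg_i(T)=O\left(\Big(\frac N{\Delta^2}+\frac K\Delta\Big)\log^3T+\frac{C\log T}{\Delta}\right).$$

The proof is in Appendix E.

**Table 1.** Regret bounds up to constants, with $H=N/\Delta^2+K/\Delta$.

| Result | Needs $C$ | Terms without $C$ | Corruption term |
|---|---|---|---|
| Wu et al., Theorem 3.1 | yes | $K\log T/\Delta^2$ | $KC/\Delta$ |
| Wu et al., Theorem 3.4 | no | $K\log^{2.5}T/\Delta^2+K\log^3T/\Delta$ | $KC(\log^{1.5}T/\Delta^2+\log^2T/\Delta)$ |
| Theorem 3.3 | no | $H\log T+K\log(K/\Delta)/\Delta^2$ | $C/\Delta$ |
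| Theorem 3.5 | no | $H\log^3T$ | $C\log T/\Delta$ |
| Theorem 4.1 (lower bound) | either | $H\log T$ | $\min\{T,C/\Delta\}$ |

## 4 Lower Bound

Here a policy may be centralized and may know $C$, $\Delta$ and the arms' rankings. Call it *uniformly consistent* if, without corruption, $\max\{0,Reg_i(T)\}=o(T^\alpha)$ for every $\alpha>0$, every player and every Bernoulli market with gap $\Delta$.

**Theorem 4.1.** *Let $K\ge N\ge3$ and $0<\Delta\le1/(8N)$.*

*(a) For every policy, $C$ and $T$, there are a market with gap $\Delta$ and an oblivious adversary attacking one player such that*
$$\max_iReg_i(T)\ge\tfrac1{12}\min\{T,\lfloor C/\Delta\rfloor\}.$$

*(b) If $\Delta\le1/(8N^2)$, there is a market with gap $\Delta$ on which, without corruption, every uniformly consistent policy satisfies*
$$\liminf_{T\to\infty}\frac{\max_iReg_i(T)}{\log T}=\Omega\Big(\frac N{\Delta^2}+\frac K\Delta\Big).$$

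The proof is in Appendix F.

**Remark 4.2.** An adversary need not spend its budget, so both parts bound the same worst case. In this range of $\Delta$, for large $T$ and $C\le\Delta T$, Theorem 3.3 is therefore optimal up to a universal constant. Part (a) separates markets from single-player bandits, where corruption costs only $O(C)$. Part (b) adapts the argument of Sankararaman et al. (2021) to the gap of Definition 2.1.

## 5 Conclusion and Limitations

Unknown corruption adds $\Theta(C/\Delta)$ to the worst-case regret of a matching market, and it changes the coefficient of $\log T$ by at most a constant factor.

When $K\gg N$, we remove the start-up term only at the cost of logarithmic factors. Like the model of Wu et al., our protocol requires that an attack on one player cannot react immediately to the other players' matches. We have not optimized constants or run experiments.

## References

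P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.

T. Banerjee and V. V. Veeravalli. Data-efficient quickest change detection in minimax settings. *IEEE Transactions on Information Theory*, 2013.

E. Boursier and V. Perchet. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.

S. Bubeck and A. Slivkins. The best of both worlds: Stochastic and adversarial bandits. *COLT*, 2012.

S. Das and E. Kamenica. Two-sided bandits and the dating market. *IJCAI*, 2005.

D. Gale and L. S. Shapley. College admissions and the stability of marriage. *American Mathematical Monthly*, 1962.

F. Ghaffari, X. Wang, J. Zuo, and M. Hajiesmaili. Multi-agent stochastic bandits robust to adversarial corruptions. arXiv:2411.08167, 2024.

A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. *COLT*, 2019.

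Z. Hu and C. Chen. A near-optimal, scalable and parallelizable framework for stochastic bandits robust to adversarial corruptions and beyond. *NeurIPS*, 2025.

F. Kong and S. Li. Player-optimal stable regret for bandit learning in matching markets. *SODA*, 2023.

F. Kong, Z. Wang, and S. Li. Improved analysis for bandit learning in matching markets. *NeurIPS*, 2024.

A. Kunisetty and A. Ghosh. Matching markets meet cumulative prospect theory: Towards optimal and adversarially robust learning. arXiv:2606.19883, 2026.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

L. T. Liu, H. Mania, and M. I. Jordan. Competing bandits in matching markets. *AISTATS*, 2020.

T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. *STOC*, 2018.

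E. S. Page. Continuous inspection schemes. *Biometrika*, 1954.

A. Sankararaman, S. Basu, and K. A. Sankararaman. Dominate or delete: Decentralized competing bandits in serial dictatorship. *AISTATS*, 2021.

Z. Wang and S. Li. Optimal analysis for bandit learning in matching markets with serial dictatorship. *Theoretical Computer Science*, 2024.

Z. Wu, J. Zuo, Z. Xu, and F. Kong. Bandit learning in matching markets robust to adversarial corruptions. *ICLR*, 2026.

J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

# Appendix

Appendix A reviews related work, and Appendix B completes the algorithms. Appendices C–F contain the proofs.

## A Related Work

**Matching markets.** Bandit learning in matching markets goes back to Das & Kamenica (2005) and Liu et al. (2020). Without corruption, Kong & Li (2023) obtain regret $O(K\log T/\Delta^2)$. Kong et al. (2024) obtain $O(N^2\log T/\Delta^2+K\log T/\Delta)$ by interleaving learning with GS, an idea that Algorithm 2 also uses. For serial dictatorships, Wang & Li (2024) match the lower bound of Sankararaman et al. (2021).

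The closest work is Wu et al. (2026). Kunisetty & Ghosh (2026) extend its layered method to prospect-theoretic preferences. In the risk-neutral case, their bound for unknown $C$ contains the term $KC\log^2T/\Delta^2$.

**Corrupted bandits.** Diluting corruption by random sampling is due to Lykouris et al. (2018). Re-estimating arms at rates set by their previous empirical gaps, as REFRESH does, comes from Gupta et al. (2019). Ghaffari et al. (2024) and Hu & Chen (2025) use epochs of predetermined length to remove a factor $K$ from the corruption term, with stochastic terms of order $\log^2T$. For a single player, Zimmert & Seldin (2021) achieve one logarithm and additive corruption.

**Testing and signaling.** Monitoring apparently bad arms for inconsistency appears in Bubeck & Slivkins (2012). Auer & Chiang (2016) save a logarithm by sampling suspicious arms more often, and our audit builds on that idea. Test (5) is a cumulative-sum test (Page, 1954). Banerjee & Veeravalli (2013) let such a statistic control sampling. Communicating through arm choices is standard in multiplayer bandits (Boursier & Perchet, 2019).

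## B Details of Algorithmic Procedures

### B.1 Initialization and broadcasts

For each arm in turn, the players spend $N$ rounds in which those not yet accepted by that arm propose to it and the others abstain. The order of acceptance reveals the arm's ranking. The ranking of $a_1$ supplies indices, as in Kong & Li (2023).

To broadcast a bit, the player with index $i$ proposes to $a_i$ for $1$ and abstains for $0$. All players can do this at once, and corruption has no effect on it.

In epoch $k$ of Algorithm 1, each estimate is an integer count over a public denominator of at most $2^k$. Broadcasting a table takes $K(k+1)\le L_k$ rounds. Thus epoch $k$ lasts at most $4L_k$ rounds.

### B.2 Lazy Gale–Shapley

**Algorithm 2.** Set $J=\lceil\log_2T\rceil+2$, and use confidence $\lambda=14\log T$ throughout. After initialization, execute *runs* $k=2,3,\dots$, each from scratch. Run $k$ has levels $\ell=2,\dots,k$ and parameters
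$$\delta=2^{-k},\quad B=\lceil\lambda(N/\delta^2+K/\delta)\rceil,\quad\epsilon_\ell=2^{-\ell},\quad D_\ell=128JB2^\ell .$$

**Jobs.** A player's level-$\ell$ *job* has a pool $V_\ell$ of arms, with $V_2=[K]$. It executes *passes* $a=0,1,\dots$ until the run ends. Pass $a$ has two consecutive parts of $2^aD_\ell$ blocks each. The *coarse* part measures all arms of $V_\ell$ with radius $\epsilon_\ell$. The *fine* part measures all arms of a set $U_\ell$ with radius $\delta$.

Let $z_j$ be the coarse estimates of pass $0$, and let $\hat\nu$ be the $(N+1)$-th largest. Set
$$U_\ell=\{j\in V_\ell:z_j>\hat\nu+6\epsilon_\ell\},\qquad V_{\ell+1}=\{j\in V_\ell:z_j\ge\hat\nu-6\epsilon_\ell\}.$$
Then $|U_\ell|\le N<|V_{\ell+1}|$. Order $U_\ell$ by decreasing fine estimate in pass $0$. The job's *list* is the shortest initial segment of this order containing every arm with $z_j>\hat\nu+12\epsilon_\ell$.

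A pass *fails* if one of its coarse estimates differs from $z_j$ by more than $2\epsilon_\ell$, or if its fine estimates do not drop by more than $2\delta$ at every step of that order. A failure ends the run. If pass $0$ succeeds, the job is *published*, and its list replaces the player's previous list.

**Default matching.** Lists are initially empty. At the start of the run and after each publication, everyone computes GS on the current lists. A player that exhausts its list is *waiting*. Unless it already has a job in pass $0$, it starts the job of its next level. If that level would exceed $k$, the run ends.

Non-waiting players take their GS arms as defaults. In index order, each waiting player takes the first unused arm in the pool of its newest job.

**Rates and communication.** A pair's rate is the sum of the rates of its running measurements. Each recorded bit is assigned to one of them with probability proportional to its rate. Thus Lemmas 3.1(a,b) and 3.2 apply to each measurement separately.

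All deadlines are public. At the relevant deadline, the blocks pause while the player broadcasts $U_\ell$, $V_{\ell+1}$, its list, or the outcome of a pass. Hence all rates are public.

Run $k$ lasts at least $2^k$ blocks, so only runs with $k\le J$ start by round $T$. Each player then has at most $J$ jobs. Since $B\ge\lambda K2^\ell$ and $B\ge\lambda N/\delta^2$, coarse rates are at most $1/(8JK)$ and fine rates are at most $1/(8JN)$. All row and column sums are therefore at most $1/8$.

## C Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* Condition on $\mathcal F$, which includes the adversary's randomness. In every case $p_i$ marks $a_j$ with probability exactly $q_{i,j}$.

(a) The upper bound follows at once. For the lower bound, a bit is recorded if both of the following events occur.

- Player $p_i$ marks $a_j$ and, if $j\ne m_i$, no other player except possibly its holder marks it.
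- Player $p_i$ neither opens its own arm nor marks an arm other than $a_j$.

The first event has probability at least $q_{i,j}/2$. Indeed, the marking probabilities of non-holders sum to $1/2$ on an open arm, and to at most $1/8$ on an arm outside $S$. The second event has probability at least $1-1/4-1/8$. The events depend on disjoint coins, so both occur with probability at least $q_{i,j}/4$. Recording is independent of the stochastic rewards in the block and of $W$, which gives the law of $Y^S$.

(b) Proposals in the announce round never conflict. The match of $p_i$ in that round therefore depends only on its own opening coin. So its corrupted rewards in the probe round are determined by $\mathcal F$, that coin and the stochastic rewards. Its mark on $a_j$ and the variable $W$ are independent of all of these. A flip requires the mark, and requires $W$ to lie in an interval of length at most $c$.

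(c) Rounds on the default arm cost at most $3\gamma_{i,m_i}$. Opening has probability $y_{m_i}$ and costs two rounds. A player that does not open faces no competition on its default arm. Marking an arm in $S$ costs at most two rounds. Marking $j\notin S$ costs at most $\gamma_{i,j}$, unless another player independently marks $a_j$, in which case it costs at most $1$. Summing gives (2). ∎

We record two consequences for a fixed pair, starting from any stopping time between blocks. By (a), its successive clean bits are i.i.d. Bernoulli variables, if we extend the sequence by independent bits when it is finite. Next, let $F$ count its flips over a bounded stretch of blocks $b$ with rates $q_b$ and probe-round corruptions $c_b$. By (b) and $1+(e-1)v\le e^{2v}$ for $v\ge0$, the process $\exp(F-2\sum_bq_bc_b)$ is a supermartingale. Hence
$$\mathbb EF\le\mathbb E\sum_bq_bc_b,\qquad\mathbb P\Big(F>2\sum_bq_bc_b+\lambda\Big)\le e^{-\lambda}.\tag{6}$$

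*Proof of Lemma 3.2.* The number of bits dominates a binomial variable with mean $4\lambda/\epsilon^2\ge2n$. By Chernoff's bound, it is below $n$ with probability at most $e^{-\lambda/2}$. By Hoeffding's inequality, the mean of the first $n$ clean bits has error above $\epsilon/2$ with probability at most $2e^{-\lambda/2}$. By (6), except with probability $e^{-\lambda}$,
$$F/n\le32C/L+\epsilon^2\le\eta/4+\epsilon/4 .$$
Outside these events the error is at most $3\epsilon/4+\eta/4$. ∎

## D Proof of Theorem 3.3

If $T\le NK$, the regret is at most $NK\le2K/\Delta$. Assume $T>NK$. Let $\bar k$ be the largest $k$ with $L_k\le2T$. Epochs $1,\dots,\bar k$ cover the horizon. Put $\Lambda=\lambda_{\bar k}$, so that $\bar k\le\Lambda=O(\log T)$.

Let $k_0$ be the first $k$ with $\rho_k\le\eta$ and $L_k\ge t_C$. Then
$$L_{k_0}=O\big(C/\Delta+K\log(K/\Delta)/\Delta^2\big).\tag{7}$$
If $k_0>\bar k$, then $T\le L_{k_0}$ and the first bound holds. Assume $k_0\le\bar k$.

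We begin with two deterministic facts. Inequalities between tables are entrywise.

**Lemma D.1.** *If $g(x)>0$ and $|x'-x|\le g(x)/4$, then $m(x')=m(x)$ and $g(x)/2\le g(x')\le3g(x)/2$.*

*Proof.* Let $j$ be in the prefix of $p_i$ under $x$, and let $j'$ be ranked below $j$. Both $g_{i,j}(x)$ and $g_{i,j'}(x)$ are at most $x_{i,j}-x_{i,j'}$. This difference therefore changes by a factor in $[1/2,3/2]$. Every ranking still begins with the same prefix, so GS makes the same proposals. Each $g_{i,j}$ is one of these differences or a minimum of them. ∎

Define
$$w_{i,j}(x)=\max\{\epsilon_{i,j}(x),\eta\},\qquad\operatorname{err}(x)=\max_{i,j}\frac{|x_{i,j}-\mu_{i,j}|}{w_{i,j}(x)}.$$
Call $x$ *accurate* if $\operatorname{err}(x)\le23$, and *sharp* if $\operatorname{err}(x)\le4$. Note that $g_{i,j}(\mu)\ge\max\{\Delta,\gamma_{i,j}\}$.

**Lemma D.2.** *If $\operatorname{err}(x)\le25$, then $\epsilon(x)\ge\eta$, $m(x)=m^*$ and $g(x)/2\le g(\mu)\le3g(x)/2$.*

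*Proof.* The hypothesis says $|x-\mu|\le\max\{g(x)/4,\Delta/8\}$. Suppose $d_i(x)<\Delta/2$. Let $P$ be the prefix of $p_i$, and let $z=x_{i,m_i(x)}$.

An arm in $P$ has $g_{i,j}(x)=d_i(x)$, so $\mu_{i,j}\ge z-\Delta/8$. An arm outside $P$ has $x_{i,j}=z-g_{i,j}(x)$, so $\mu_{i,j}\le z+\Delta/8$. No arm outside $P$ thus beats an arm in $P$ by $\Delta$. Since $|P|\le N$, the set $P$ consists of the true best $|P|$ arms.

Take $j\in P$ and $j'$ attaining $d_i(x)$. Both have $g$-value $d_i(x)$, so $|\mu_{i,j}-\mu_{i,j'}|<\Delta/2+\Delta/4$. This contradicts Definition 2.1.

Therefore $g(x)\ge\Delta/2$, and so $|x-\mu|\le g(x)/4$. Apply Lemma D.1 with $x'=\mu$. ∎

Call an epoch $k\ge k_0$ *good* if the following hold for every pair, and *bad* otherwise.

- (E1) Any measurement of radius $\epsilon$ in epoch $k$ has error at most $\max\{\epsilon,\eta\}$.
- (E2) Any $n$ consecutive clean bits recorded by the end of epoch $k$ satisfy $|\sum(Y^S-\mu_{i,j})|\le\sqrt{n\lambda_k}/2$.
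- (E3) For every $u\le k$, the number of flips in epochs $u,\dots,k$ is at most $2\sum_bq_bc_b+\lambda_k$, where the sum is over those epochs.

Goodness is determined by the end of epoch $k$. There are at most $L_k^2$ pairs, each with at most $2L_k$ bits. Lemma 3.2, Hoeffding's inequality and (6) give
$$\mathbb P(k\text{ is bad})\le L_k^2\big[(4+8L_k^2)e^{-\lambda_k/2}+ke^{-\lambda_k}\big]\le10L_k^{-3}.\tag{8}$$

**Lemma D.3.** *Let $k\ge k_0$ be a good epoch.*

*(a) In mode EXPLORE, a sharp table is adopted.*

*(b) In mode REFRESH, any table adopted is sharp. If $x$ is accurate, a table is adopted.*

*(c) In mode AUDIT with $x$ accurate, take any $n$ consecutive bits of a pair, recorded since $x$ was adopted and within epochs $k_0,\dots,k$. With $\epsilon=\epsilon_{i,j}(x)$,*
$$\Big|\sum(Y-\mu_{i,j})\Big|<n\epsilon+\lambda_k/\epsilon .$$

*Proof.* (a) By (E1), $|x'-\mu|\le\eta$. Lemma D.1, applied at $\mu$, gives $\epsilon(x')\ge g(\mu)/200\ge\eta\ge\rho_k$. So $x'$ is admissible and sharp.

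(b) By (E1), $|x'-\mu|\le w(x)$. If $x$ is accurate, then $w(x)=\epsilon(x)$ by Lemma D.2, and the test $|x'-x|\le24\epsilon(x)$ passes.

Whenever this test passes, $\operatorname{err}(x)\le25$. Lemma D.2 then gives $|x'-\mu|\le\epsilon(x)\le g(\mu)/50$. Lemma D.1 gives $\epsilon(x')\ge g(\mu)/200\ge\rho_k$. So $x'$ is admissible and sharp.

(c) Let $u\ge k_0$ be the epoch of the first of these bits. In epochs $u,\dots,k$ the rate is at most $16\lambda_k/(L_u\epsilon^2)$. We have $C/L_u\le\eta/128$ and $\eta\le\epsilon\le1/100$. So (E3) bounds the number of flips by $\lambda_k/(4\epsilon)+\lambda_k<\lambda_k/(2\epsilon)$. Add (E2), using $\sqrt{n\lambda_k}/2\le n\epsilon+\lambda_k/(16\epsilon)$. ∎

The next lemma shows that a large error is found quickly, however the adversary times its budget.

**Lemma D.4.** *Suppose epoch $k\ge k_0$ is in mode AUDIT, and some pair has $d:=(-1)^k(\mu_{i,j}-x_{i,j})>23w_{i,j}(x)$. Given the history before the epoch, an alarm is raised with probability at least $7/8$.*

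*Proof.* Write $\epsilon=\epsilon_{i,j}(x)$ and $\Phi(G)=\int_0^Gdv/f(v)$. The function $\log f$ is $1$-Lipschitz. Hence, for $|\xi|\le1$,
$$\Phi(G+\xi)-\Phi(G)\ge\frac{1-e^{-\xi}}{f(G)}\ge\frac{\xi-\xi^2}{f(G)}.$$
Let $\xi$ be the change of $G$ in a block. It is zero unless a bit is recorded, and $\xi^2\le2\epsilon^2$ always. A flip changes $\xi$ by $\epsilon$. Since $d-11\epsilon\ge d/2$, Lemma 3.1(a,b) gives
$$\mathbb E[\xi-\xi^2\mid\mathcal F]\ge\frac{q_{i,j}}4\epsilon(d-11\epsilon)-q_{i,j}\epsilon\,\mathbb E[c\mid\mathcal F]\ge q_{i,j}\epsilon\Big(\frac d8-\mathbb E[c\mid\mathcal F]\Big).$$
Substituting (3), the factor $f(G)$ cancels:
$$\mathbb E[\Phi(G+\xi)-\Phi(G)\mid\mathcal F]\ge\frac{16}{L_k\epsilon}\Big(\frac d8-\mathbb E[c\mid\mathcal F]\Big).\tag{9}$$

Let $\tau$ be the number of blocks until $G\ge\lambda_k$, capped at $L_k$. At that time $G\le\lambda_k+1$. For $v\ge0$ we have $1/f(v)\le e^{-v}+1/\lambda_k$, so $\Phi(G)\le3$. Summing (9) up to $\tau$ gives
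$$3\ge\frac{16}{L_k\epsilon}\Big(\frac d8\,\mathbb E\tau-C\Big).$$
Therefore
$$\mathbb P(\tau=L_k)\le\frac{\mathbb E\tau}{L_k}\le\frac{3\epsilon}{2d}+\frac{8C}{L_kd}\le\frac3{46}+\frac1{368}<\frac18 .$$
If $G\ge\lambda_k$ after $n$ bits, then $s\sum(Y-x_{i,j})\ge9n\epsilon+\lambda_k/\epsilon$, which implies (5). ∎

Next we bound the cost of auditing an accurate table.

**Lemma D.5.** *Suppose epoch $u\in[k_0,\bar k]$ starts in mode AUDIT with $x$ accurate. Consider the epochs from $u$ through the first one that raises an alarm, is bad, or equals $\bar k$. Given the history before $u$, the rates of pair $(i,j)$ over these epochs have expected sum $O(\Lambda/\epsilon^2)$, where $\epsilon=\epsilon_{i,j}(x)$.*

*Proof.* Whether an epoch belongs to this stretch is determined before it starts.

*Case 1: $|x_{i,j}-\mu_{i,j}|\le7\epsilon$.* Condition on the start of an epoch $k$ in the stretch. Blocks that start with $G\le0$ contribute at most $16/\epsilon^2$. By Lemma 3.1(a), the other blocks contribute in expectation at most four times the expected number of bits they record. That number of bits is at most the number of $n\ge1$ for which $G>0$ after $n$ bits.

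Let $F$ be the number of flips in the epoch. After $n$ bits,
$$G\le\epsilon\Big(s\sum_{l\le n}(Y_l^S-\mu_{i,j})+F-2n\epsilon\Big).$$
So $G>0$ requires $n<F/\epsilon$ or $s\sum_{l\le n}(Y_l^S-\mu_{i,j})>n\epsilon$. The expected number of such $n$ is at most
$$\frac{\mathbb EF}\epsilon+\sum_{n\ge1}e^{-2n\epsilon^2}\le\frac{16\Lambda C}{L_k\epsilon^3}+\frac1{2\epsilon^2}\le\frac{2^{k_0-k}\Lambda}{8\epsilon^2}+\frac1{2\epsilon^2}.$$
Here we used (6), $C/L_k\le2^{k_0-k}\eta/128$ and $\epsilon\ge\eta$. Epoch $k$ thus contributes at most $(18+2^{k_0-k}\Lambda/2)/\epsilon^2$. The sum over $k_0\le k\le\bar k$ is at most $19\Lambda/\epsilon^2$.

*Case 2: $|x_{i,j}-\mu_{i,j}|>7\epsilon$.* Let $n=\lceil2\Lambda/\epsilon^2\rceil$. By Lemma 3.1(a), the expected sum of rates until the stretch ends or records its $n$-th bit is at most $4n$. The rest of the epoch $k$ containing that bit adds at most $16\Lambda/\epsilon^2$. If this epoch is good, Lemma D.3(c) shows that these $n$ bits satisfy
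$$\Big|\sum(Y-x_{i,j})\Big|>6n\epsilon-\lambda_k/\epsilon\ge5n\epsilon+\lambda_k/\epsilon .$$
So the epoch is bad or raises an alarm, and the stretch ends with it. ∎

*Proof of Theorem 3.3.* Write $H=N/\Delta^2+K/\Delta$. For $u\in[k_0,\bar k]$, let $R_u$ be the loss of $p_i$ in epochs $u,\dots,\bar k$, stopped just before the first bad epoch among them. Put $R_{\bar k+1}=0$. We claim that, given any history before epoch $u$,
$$\mathbb ER_u=O(L_u+H\Lambda).\tag{10}$$

*Cost under an accurate table.* Consider a stretch as in Lemma D.5, or one REFRESH epoch with $x$ accurate. By Lemma D.2, the default is $m^*$ and $\epsilon(x)\ge g(\mu)/150$. The expected rate sum of each pair is therefore
$$Q_{h,j}=O\big(\Lambda/g_{h,j}(\mu)^2\big).$$
Every column sum of the rates is at most $N/(8K)$. By (2), the expected loss in these blocks is at most
$$4\sum_hQ_{h,m_i^*}+2\sum_{j\in S}Q_{i,j}+\sum_jQ_{i,j}\Big(\gamma_{i,j}+\frac N{8K}\Big)=O(H\Lambda),$$
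since $g_{h,j}(\mu)\ge\max\{\Delta,\gamma_{h,j}\}$. Broadcasts add $O(K\Lambda)$.

*Sharp tables persist.* By Lemma D.3(c), a sharp table adopted in epoch $u$ or later raises no alarm in a good epoch.

*Starting with an accurate table.* By Lemma D.3(b), the epochs counted in $R_u$ consist of at most one audit stretch, one REFRESH epoch, and one audit stretch with a sharp table. Their expected cost is $O(H\Lambda)$.

*Starting without an accurate table.* By Lemma D.3(a,b), the epochs counted consist of at most one audit stretch with an inaccurate table, one REFRESH epoch, one EXPLORE epoch, and one audit stretch with a sharp table. The last part costs $O(H\Lambda)$. We charge the other parts one unit per round.

The sign $s$ alternates, so Lemma D.4 applies in at least one of any two consecutive audits of an inaccurate table. The first stretch thus lasts more than $2a$ epochs with probability at most $8^{-a}$. If it lasts at most $2a+2$ epochs, then it and the next two epochs take at most $64\cdot4^aL_u$ rounds. The expected charge is at most $64L_u\sum_{a\ge0}2^{-a}$. This proves (10).

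Now split the horizon at the bad epochs. The total loss is at most
$$NK+4L_{k_0}+R_{k_0}+\sum_{k=k_0}^{\bar k}\mathbf 1\{k\text{ is bad}\}\,(4L_k+R_{k+1}).$$
By (8) and (10), its expectation is $O(NK+L_{k_0}+H\Lambda)$. Together with (1), (7) and $NK\le2K/\Delta$, this proves the first bound.

For the second bound, if $T\ge K/\Delta$ then $\log(K/\Delta)\le\log T$. Otherwise $Reg_i(T)\le T<K/\Delta$. ∎

## E Proof of Theorem 3.5

By round $T$ there are at most $J$ runs, $J$ jobs per player in each run, and $J$ passes per job. Call pass $a$ of a level-$\ell$ job *long* if $2^aD_\ell\ge t_C$.

Let $\mathcal E$ be the event that every completed measurement in a long pass has error at most the larger of its radius and $\eta$. Lemma 3.2 gives $\mathbb P(\mathcal E^c)\le8NKJ^3T^{-7}=O(1/T)$.

Call a published job of $p_i$ *valid* if $|z_j-\mu_{i,j}|\le3\epsilon_\ell$ on its pool and its order on $U_\ell$ is correct.

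**Lemma E.1.** *As long as all jobs published in the current run are valid, the following hold.*

*(a) Every pool contains the player's best $N+1$ arms, and every list is an initial segment of its true ranking.*

*(b) A non-waiting player has $\gamma_{i,m_i}=0$.*

*(c) Whenever $p_i$ is due to start level $\ell$, we have $\epsilon_\ell\ge\Delta/36$, and $\gamma_{i,j}\le60\epsilon_\ell$ for all $j\in V_\ell$.*

*Proof.* Let $\nu$ be the $(N+1)$-th largest mean of $p_i$, and write $\epsilon=\epsilon_\ell$. We induct on $\ell$. If $V_\ell$ contains the best $N+1$ arms, then $|\hat\nu-\nu|\le3\epsilon$. Those arms have $z_j\ge\hat\nu-6\epsilon$, so they lie in $V_{\ell+1}$. Every arm of $V_{\ell+1}$ has mean at least $\nu-12\epsilon$. Every arm of $U_\ell$ has mean above $\nu$, so it is among the best $N$. These conclusions use only the accuracy of $z$.

If the list is nonempty, its last arm has mean above $\hat\nu+9\epsilon$. Every arm outside $U_\ell$ has mean at most $\hat\nu+9\epsilon$. Since $U_\ell$ is correctly ordered, (a) follows.

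GS on these lists is thus an initial part of a GS execution on the true rankings. This gives (b). It also shows that a player exhausts its list only if $m_i^*$ is not on it. Unlisted arms have mean at most $\hat\nu+15\epsilon$, so in that case
$$\nu+\Delta\le\mu_{i,m_i^*}\le\nu+18\epsilon .$$
Since $\epsilon_{\ell+1}=\epsilon/2$, this gives (c) at level $\ell+1$. At level $2$, (c) is immediate. ∎

**Lemma E.2.** *On $\mathcal E$, a run ends within $8t_C$ blocks after it first publishes an invalid job. A run with $\delta\le\eta$ and $JB\ge t_C$ does not end before round $T$.*

*Proof.* Consider a first invalid job. By Lemma E.1, its pool contains the best $N+1$ arms and $\epsilon_\ell>\eta$. We show that every long pass of this job fails.

If some $z_j$ has error above $3\epsilon_\ell$, then a long pass gives an estimate more than $2\epsilon_\ell$ from $z_j$. Otherwise $U_\ell$ lies within the best $N$ arms, and two consecutive arms in its order are inverted by at least $\Delta$. Their estimated drop in a long pass is at most $2\max\{\delta,\eta\}-\Delta\le2\delta$.

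Pass $0$ succeeded, so it was not long. The first long pass therefore has $2^aD_\ell<2t_C$, and it ends within $8t_C$ blocks of the job's start.

Now let $\delta\le\eta$ and $JB\ge t_C$. All passes are long, so no invalid job is published. Coarse estimates are within $\epsilon_\ell$ of the truth, and hence within $2\epsilon_\ell$ of each other. Fine estimates drop by at least $\Delta-2\eta>2\delta$ along the true order. So no pass fails. By Lemma E.1(c), every requested level has $2^{-\ell}\ge\Delta/36>\delta$, so no level exceeds $k$. ∎

*Proof of Theorem 3.5.* We bound, on $\mathcal E$, the sum of the conditional expected losses of the blocks in one run. Blocks after the first invalid publication contribute $O(t_C)$. For the earlier blocks we use (2) and Lemma E.1.

A player waits only while its newest job is in pass $0$. The first term of (2) thus sums to at most $\sum_\ell2D_\ell\cdot180\epsilon_\ell=O(J^2B)$.

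Each player executes at most $2J^2$ parts of passes. A coarse part contributes at most $K(16\lambda/\epsilon_\ell^2)\,60\epsilon_\ell=O(K\lambda/\delta)$ to the sum of $q_{i,j}\gamma_{i,j}$. A fine part contributes at most $16N\lambda/\delta^2$. The total is $O(J^2B)$.

Let $\bar q_h=\max_jq_{h,j}$. Its sum over the run is at most $32J^2\lambda/\delta^2$. Since $\sum_{h,j}q_{h,j}\le N/8$, the remaining terms of (2) are at most $4\sum_h\bar q_h+3N\bar q_i$. They also sum to $O(J^2B)$.

Each job needs $O(K\log K+J)=O(KJ)$ broadcast rounds. A run therefore costs $O(J^2B+t_C+NKJ^2)$.

The values of $B$ grow geometrically, by a factor of at most $4$ per run. By Lemma E.2, the last one is $O(\lambda H+t_C/J)$, where $H=N/\Delta^2+K/\Delta$. Summing over at most $J$ runs gives
$$O(J^2\lambda H+Jt_C+NKJ^3).$$
The event $\mathcal E^c$ adds $O(1)$. Now use (1) and $NK\le2K/\Delta$. ∎

## F Proof of Theorem 4.1

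In all markets below, every arm ranks the players as $p_1\succ\dots\succ p_N$. In the unique stable matching, players choose their best remaining arms in this order. Unspecified means in a row are distinct numbers in $(0,1/4]$. The largest $N+1$ of them, or all of them if there are fewer, are spaced by $\Delta$. Every market below then has gap $\Delta$.

**Part (a).** Define two markets $M_1,M_2$ with deterministic rewards. In both, $\mu_{2,1}=\mu_{3,2}=1/2$, and the second choice of $p_2$ is $a_3$. In $M_b$, set $\mu_{1,b}=1/2+\Delta$ and $\mu_{1,3-b}=1/2$. All other means agree in the two markets.

During the first $t_0=\min\{T,\lfloor C/\Delta\rfloor\}$ rounds, the adversary in $M_b$ lowers $r_{1,b}$ to $1/2$. These rounds then have the same law in both markets. In each of them, at least one of the following occurs:

1. $p_1$ is matched to neither $a_1$ nor $a_2$;
2. $p_2$ is not matched to $a_1$;
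3. $p_3$ is not matched to $a_2$.

One of these events occurs at least $t_0/3$ times in expectation. Choose, respectively, $p_1$ in $M_1$, $p_2$ in $M_2$, or $p_3$ in $M_1$. The chosen player's stable arm is its favorite, and corruption never raises a reward. Its regret is thus nonnegative in every round, and at least $1/4$ whenever the event occurs. This gives $t_0/12$.

**Part (b).** Rewards are now Bernoulli. Let $n_{i,j}$ count the rounds in which $p_i$ is matched to $a_j$.

Under a uniformly consistent policy, each player spends $o(T^\alpha)$ expected rounds away from its stable arm, for every $\alpha>0$. To see this, induct on $i$. The arms that $p_i$ prefers to its stable arm are stable arms of earlier players, so $p_i$ occupies them for $o(T^\alpha)$ expected rounds. Every other round away from its stable arm costs at least $\Delta$.

Next we use the change of measure of Lai & Robbins (1985). Suppose $a_j$ is not the stable arm of $p_i$, but becomes so when $\mu_{i,j}\in[1/2-2\Delta,1/2-\Delta]$ is raised to $1/2+\Delta$. Let $\mathbb P$ and $\mathbb P'$ be the laws of the observations before and after this change. The divergence between the two Bernoulli laws is at most $9\Delta^2/(1/4-\Delta^2)\le40\Delta^2$. The chain rule and the Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Lemma 15.1 and Theorem 14.2) give
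$$\mathbb P(n_{i,j}>T/2)+\mathbb P'(n_{i,j}\le T/2)\ge\tfrac12\exp(-40\Delta^2\,\mathbb En_{i,j}).$$
The left side is $o(T^{\alpha-1})$ for every $\alpha>0$. Hence
$$\liminf_{T\to\infty}\frac{\mathbb En_{i,j}}{\log T}\ge\frac1{40\Delta^2}.\tag{11}$$

*First market.* Set $\mu_{i,i}=1/2$ for all $i$, and $\mu_{i,N}=1/2-\Delta$ for $i<N$. Then (11) applies to each pair $(i,N)$ with $i<N$. Player $p_N$ loses at least $1/4$ whenever another player occupies $a_N$, and it has no better arm. So
$$\liminf_{T\to\infty}\frac{Reg_N(T)}{\log T}\ge\frac{N-1}{160\Delta^2}.$$
This proves (b) when $K<2N$.

*Second market, for $K\ge2N$.* Set $\mu_{i,i}=1/2$ for $i<N$, and $\mu_{N,j}=1/2+2(N-j)\Delta$ for $j\le N$. For $j>N$, choose distinct $\mu_{N,j}\in[1/2-2\Delta,1/2-\Delta]$. Then (11) applies to each pair $(N,j)$ with $j>N$. Player $p_N$ can gain by occupying an earlier player's arm, so we account for both players:
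$$Reg_N(T)\ge\Delta\sum_{j>N}\mathbb En_{N,j}-2N\Delta\sum_{i<N}\mathbb En_{N,i},\qquad Reg_i(T)\ge\tfrac14\mathbb En_{N,i}\quad(i<N).$$
It follows that
$$\Delta\sum_{j>N}\mathbb En_{N,j}\le(1+8N^2\Delta)\max_iReg_i(T)\le2\max_iReg_i(T).$$
By (11), $\liminf_T\max_iReg_i(T)/\log T\ge(K-N)/(80\Delta)$. Taking the market with the larger bound proves (b). ∎
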